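# Oracle-Efficient (Federated) Private Bandits from a Non-Private Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a non-private empirical risk minimizer, used as a black box, suffices for jointly differentially private contextual bandits. Consider any reward class of pseudo-dimension $V$, with $K$ arms, $M$ clients and $T$ rounds. Our algorithm has regret $\tilde O(\sqrt{KV^3MT}+M)$, plus a privacy term polynomial in $K$, $V$, $1/\epsilon$ and $\log(MT/\delta)$. The number of optimizer calls is polylogarithmic in $MT$. The clients' context distributions are arbitrary and may differ, and no public data is used. The result covers classes for which no private algorithm can publish a good model. Its main tool is a new isolation lemma, which lets us make an arbitrary optimizer stable and certify that stability privately.

## 1 Introduction

Private bandit algorithms are built around private estimators, and efficient private estimators are usually designed for one model class at a time. Anonymous (2025) propose that a single optimizer should serve the central, federated, private and non-private problems alike. Their algorithm, HiBPA, adds noise inside each iteration of ADMM, which ties it to sparse least squares. We ask whether the optimizer has to be opened at all.

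**Example 1.1.** *Several hospitals choose treatments using a sparse nonlinear response model, and they have a solver that fits it. They have no private version of the solver and no public patient records. They want the treatments given to other patients to reveal almost nothing about any one patient.*

There are two obstacles. First, the fitted model cannot in general be released. Thresholds on the real line are not privately learnable (Alon et al., 2019), and some efficiently learnable classes have no efficient private learner under cryptographic assumptions (Bun and Zhandry, 2016).

Second, one could keep models secret and let several of them, fitted on disjoint data, vote on each action. With noisy rewards, however, equally good models can disagree on a constant fraction of contexts, and every disagreement spends privacy. So we ask:

*Can every non-private optimizer be turned, efficiently, into a private bandit algorithm with $\sqrt T$ regret and an additive price for privacy?*

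**Our Contributions:** The answer is yes for exact empirical risk minimizers over any class of finite pseudo-dimension. Table 1 gives a comparison.

1. We prove an isolation lemma for Gaussian perturbations (Lemma 1). Its loss is logarithmic in both the number of candidates and the number of data points.
2. We reduce private prediction to non-private optimization (Proposition 1 and Theorem 1). The excess total loss and the number of spoiled answers are polylogarithmic in the sample size. This gives oracle-efficient private agnostic prediction for every VC class with the optimal leading term (Corollary 1).
3. We obtain the bandit guarantee in the central and federated models (Theorems 2 and 3). To our knowledge, it is the first jointly private $\sqrt T$ guarantee for general classes that needs only a non-private oracle.
4. We show that the price must be multiplicative if a user's own action is also made public, even for 2-sparse linear rewards (Theorem 4).

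**Table 1:** Regret under joint differential privacy with $n=MT$ users. Logarithms and the additive $M$ are omitted.

| | Reward class | Context diversity | Estimator | Regret |
|---|---|---|---|---|
| Chakraborty et al. (2024) | $s$-sparse linear | needed | private hard thresholding | $s\sqrt n+s^{3/2}/\epsilon$ |
| Anonymous (2025) | $s$-sparse linear | needed (Section 6) | private ADMM | $s^{3/2}\sqrt n+s^{3/2}/\epsilon$ |
| Chen et al. (2025) | generalized linear | not needed | private weighted regression | $d^2\sqrt n+d^{5/2}/\epsilon$ |
| **Theorem 3** | **any, pseudo-dimension $V$** | **not needed** | **non-private oracle** | $\sqrt{KV^3n}+K^2V^6/\epsilon^6$ |

Related work is reviewed in Appendix A.

## 2 Model and Preliminaries

**Central Model:** User $u$ has a context $x_u$ and a reward vector $r_u\in[0,1]^K$. The learner sees $x_u$, plays $a_u\in[K]$ and observes only $r_u(a_u)$.

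**Federated Model:** In each of $T$ rounds, each of $M$ clients serves one user, so there are $n=MT\ge2$ users. Clients communicate with a trusted server. The central model is the case $M=1$.

**Privacy:** Write $P\approx_{\epsilon,\delta}P'$ if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, and likewise with $P$ and $P'$ exchanged. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

**Definition 1** (JDP; Kearns et al., 2014; Shariff and Sheffet, 2018). *An algorithm is $(\epsilon,\delta)$-JDP if, for any two tables $(x_v,r_v)_{v\le n}$ that differ only at user $u$, the two laws of $(a_v)_{v\ne u}$ are $\approx_{\epsilon,\delta}$.*

This implies the Fed-JDP of Dubey and Pentland (2020), which constrains only the actions of another client.

**Assumptions.** Privacy holds for all tables. Only the regret bound uses the following.

**Assumption 2.1.** *Users are independent. Contexts at client $i$ have an unknown law $\nu_i$. There is an $f^*$ in a known class $\mathcal F$ of $[0,1]$-valued functions with $\mathbb E[r_u(a)\mid x_u]=f^*(x_u,a)$. The class has pseudo-dimension at most $V$, where $V\ge1$.*

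The regret is
$$\mathrm{Reg}=\mathbb E\sum_u\big[\max_af^*(x_u,a)-f^*(x_u,a_u)\big].$$

**Definition 2** (ERM oracle). *Let $\mathcal H$ be a class of maps into a finite set $Y$. Given points $z_i$ and costs $c_i:Y\to\mathbb R$, an ERM oracle returns an $h\in\mathcal H$ minimizing $\sum_ic_i(h(z_i))$. Ties are broken by an arbitrary deterministic rule. The returned $h$ can be evaluated at any point.*

For bandits, points are pairs $z=(x,a)$, and $\mathcal H=\{\lfloor nf\rfloor/n:f\in\mathcal F\}$. We assume exact real arithmetic and the usual measurability conditions.

**Remark 2.1** (The oracle). For binary classes this is ordinary weighted classification, as in Neel et al. (2019). For real-valued classes it allows arbitrary per-example losses, so it is stronger than a least-squares oracle. Our privacy proof needs the oracle to be exact.

## 3 StableERM: Private Prediction with a Non-Private Optimizer

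A *record* is a point $z_i$ together with a loss $\ell_i:Y\to[0,1]$. Given $m$ records, let $Q(h)=\sum_i\ell_i(h(z_i))$. We want to answer queries with the values of a near-minimizer of $Q$, while protecting both records and queries.

The inputs are:

- a privacy level $\epsilon$ and a failure probability $\beta\in(0,1)$;
- a number $\rho\ge1$, which controls how many queries are supported per record;
- a bound $N\ge2$ on $m$, on $|Y|$ and on the number of queries;
- a number $L\ge1$ such that $\mathcal H$ has at most $e^L$ restrictions to any $2m$ points.

Set
$$R=30+\lceil2\log(N/\beta)\rceil,\qquad \eta=\frac1{52R^2L},\qquad \Delta=\frac{160R^3}\epsilon,\qquad A=\frac{8\Delta}\eta,$$
$$D=\lceil32RA^2\rceil,\qquad D_j=2^{R-j}D,\qquad \sigma_j=A/\sqrt{D_j},\qquad \Lambda=2RA^2(L+R),$$
$$k=\big\lceil54\rho(L+R)(360R^2D/\epsilon)^2\big\rceil,\qquad U=54\rho(L+R)k.$$
Up to powers of $R$, we have $\Lambda=\tilde O(L^3/\epsilon^2)$, $k=\tilde O(\rho L^5/\epsilon^6)$ and $U=\tilde O(\rho^2L^6/\epsilon^6)$.

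$\mathrm{Test}(q,t)$ is a fresh coin that *fires* with log-odds $R(q/t-2)$. It *errs* if it fires although $q\le t$, or does not fire although $q\ge3t$. It errs with probability at most $e^{-R}$.

For a matrix $c\in\mathbb R^{m\times Y}$, write $c[h]=\sum_ic(i,h(z_i))$ and $\Phi(c)=\min_hc[h]$. One oracle call computes $\Phi(c)$.

> **Algorithm 1: StableERM**
>
> 1. Let $h_0$ minimize $Q$.
> 2. For stages $j=1,\dots,R$, make up to $R$ tries of the following. Abort if the test fires in all $R$ tries.
>    - Draw independent standard Gaussian matrices $g,g_1,\dots,g_R$.
>    - Put $c(i,y)=\ell_i(y)+\mathbf 1\{y\ne h_{j-1}(z_i)\}/D_{j-1}+\sigma_jg(i,y)$.
>    - Put $W=\max_{t\le R}\{2\Phi(c)-\Phi(c+\eta\sigma_jg_t)-\Phi(c-\eta\sigma_jg_t)\}$.
>    - If $\mathrm{Test}(W,\Delta)$ does not fire, let $h_j$ minimize $c[\cdot]$ and end the stage.
> 3. Put $\hat h=h_R$. Assign each record independently and uniformly to one of $k$ shares. For each share, call the oracle to minimize the number of disagreements with $\hat h$ on that share. The results are the $k$ *teachers*.

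> **Algorithm 2: Answer($z$)**
>
> 1. If training aborted or the predictor has stopped, return $\bot$.
> 2. Let $C$ count the answers $\bot$ so far. If $\mathrm{Test}(C,U)$ fires, stop and return $\bot$.
> 3. Let $y$ be the teachers' most common value at $z$, and let $o$ count the teachers with another value. Return $\bot$ if $\mathrm{Test}(o,k/9)$ fires, and $y$ otherwise.

Training makes $O(R^3+k)$ oracle calls. Answering makes none.

**Proposition 1** (Privacy Guarantees).

*(a) Fix the query list. If one record changes, the laws of the answer list are $\approx_{\epsilon,\beta}$.*

*(b) Fix the records. If $b\le\rho$ queries change, the laws of the answers to the other queries are $\approx_{b\epsilon/\rho,\,\beta}$.*

**Theorem 1** (Accuracy). *Suppose the points of some fixed subset of the records are independent, and let $\mu$ be the sum of their laws. With probability at least $1-\beta$, training does not abort and*
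$$Q(\hat h)\le\min_hQ(h)+\Lambda,\qquad\mu(B)\le U/\rho,$$
*where $B$ is the set of points at which more than $k/9$ teachers disagree with $\hat h$.*

*Given such a training outcome, take any query list with at most $U$ entries in $B$. With probability at least $1-\beta$, every query $z\notin B$ is answered $\hat h(z)$.*

**Corollary 1** (Agnostic prediction). *Let a binary class have VC dimension $V$ and best error $\mathrm{opt}$. Given $m$ i.i.d. examples, one can answer $m$ queries from the same distribution with expected error rate*
$$\mathrm{opt}+O\big(\sqrt{V/m}\big)+\tilde O\big(V^6/(\epsilon^6m)\big),$$
*using $\tilde O(V^5/\epsilon^6)$ oracle calls. Each example and each query is protected with parameters $(\epsilon,\delta)$.*

**Discussions.** Stage $j$ ensures that the fits on two neighboring datasets disagree on at most $D_j$ common points. The penalty $1/D_{j-1}$ then makes the previous fit affect the objective by only a constant. It also keeps the next fit close to the previous one. Each stage can therefore halve the disagreement at a cost that is only polylogarithmic in $m$.

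The statistic $W$ certifies stability. If a near-minimizer lies far from the minimizer, a random probe $g_t$ is likely to separate the two and make $W$ large. The following lemma shows that $W$ is usually exactly zero, whatever the data.

**Lemma 1** (Isolation). *Let $\mathcal V\subseteq\{0,1\}^p$ have at most $e^L$ elements and Hamming diameter at most $2^{R-1}$. For any $b:\mathcal V\to\mathbb R$, let $v(z)$ be the almost everywhere unique maximizer of $b(v)+\langle z,v\rangle$. For independent standard Gaussian vectors $g,g'$ and any $\eta>0$,*
$$\mathbb P\big[v(g+\eta g')\ne v(g-\eta g')\big]\le13\,\eta RL .$$

**Remark 3.1** (Comparison with classical isolation). The argument of Mulmuley et al. (1987) takes a union bound over the $p$ coordinates. Here $p=m|Y|$, so that bound would make $\Lambda$ larger than the sample size.

## 4 Algorithm Design: Bandits with StableERM

Epoch $j\ge1$ has $2^j$ rounds, split into two halves of $m_j=M2^{j-1}$ users. The last epoch may be cut short. After each epoch we train two predictors, which serve the next epoch.

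- The *pilot* sees a small subsample in which rare actions are favored. Since a user's action is hidden from the other users, constant privacy suffices for it.
- The *refiner* sees a full half-epoch, but may move the pilot's estimate by at most $\tau$.

Both use $N=K(n+1)$, $\beta=\min(\delta/6,n^{-2})$ and $L=V\log(2n^2+1)$. This $L$ is valid by Sauer's lemma applied to the indicators $\mathbf 1\{f(z)\ge i/n\}$.

Let $\zeta=\epsilon/(16K)$. The pilot has privacy level $1/2$ and $\rho=20/\zeta$. The refiner has privacy level $\epsilon/8$ and $\rho=20K$. Write $\Lambda_1,U_1$ and $\Lambda_2,U_2$ for their respective constants, and put
$$\tau=\frac1{4\Lambda_2},\qquad H=20\Lambda_1,\qquad Z=\frac H{\zeta\tau}+U_1+U_2,$$
$$\alpha_{j+1}=\sqrt{\frac{128KH}{m_j}}+\frac{8Z}{m_j},\qquad\alpha_1=\alpha_2 .$$

For $w\in[0,1]^K$ with maximizing arm $\hat a$, the inverse-gap distribution $\mathrm{IGW}_\alpha(w)$ gives each $a\ne\hat a$ probability
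$$\frac1{K\big(1+(w(\hat a)-w(a))/\alpha\big)},$$
and gives $\hat a$ the rest. A *blank* record has a fixed point and zero loss. Let $\Pi_y$ be the projection onto $[y-\tau,y+\tau]\cap[0,1]$. The answer $\bot$ is read as $0$.

> **Algorithm 3: Bandits with StableERM.** In epoch $j$:
>
> 1. **Play.** For each user $u$ and arm $a$, query the current pilot and refiner at $(x_u,a)$, obtaining $y$ and $y'$. Put $w_u(a)=\Pi_y(y')$. In epoch 1, put $w_u=0$ instead. Play $a_u\sim p_u=\mathrm{IGW}_{\alpha_j}(w_u)$.
> 2. **Train a new pilot** on two records per first-half user, drawn with fresh coins.
>    - With probability $\min(1,\zeta/p_u(a_u))$, the first has point $(x_u,a_u)$ and loss $(y-r_u(a_u))^2$. Otherwise it is blank.
>    - With probability $K\zeta$, the second has zero loss and point $(x_u,b_u)$, where $b_u$ is a uniform arm. Otherwise it is blank.
> 3. **Train a new refiner** on two records per second-half user. Query the new pilot at $(x_u,a)$ for all $a$, and let $y_u$ be its answer at $a_u$.
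>    - The first has point $(x_u,a_u)$ and loss $(\Pi_{y_u}(y)-r_u(a_u))^2/(4\tau)$, shifted to have minimum zero.
>    - The second has zero loss and point $(x_u,b_u)$, where $b_u$ is a uniform arm.

The loss in step 3 lies in $[0,1]$, because the square loss is 2-Lipschitz on $[0,1]$.

### 4.1 Central model

The learner runs all three steps and releases only actions. No fitted model is published.

### 4.2 Federated model

The server holds the logs and the teachers. A client sends each context, receives $w_u$, and reports the action and reward. Communication therefore takes place every round, and the server is trusted with raw data. The analysis uses only the pooled law $\nu=\frac1M\sum_i\nu_i$, so the clients need not be homogeneous.

## 5 Privacy and Utility Guarantees

**Theorem 2** (Privacy Guarantees). *Algorithm 3 is $(\epsilon,\delta)$-JDP, and hence $(\epsilon,\delta)$-Fed-JDP.*

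**Theorem 3** (Central and federated models). *Under Assumption 2.1, Algorithm 3 satisfies*
$$\mathrm{Reg}\le2M+\tilde O\Big(\sqrt{KV^3MT}+\frac{K^2V^6}{\epsilon^6}\Big),$$
*where $\tilde O$ hides powers of $\log(Kn/\delta)$. It makes $\tilde O(KV^5/\epsilon^6)$ oracle calls. Its remaining work, counting each hypothesis evaluation as one step, is polynomial in $n$, $K$, $V$, $1/\epsilon$ and $\log(1/\delta)$.*

**Discussions: Implications of Theorem 3.**

*1. Dependence on $M$, $T$ and $\epsilon$.* The leading term does not involve $\epsilon$. Its order $\sqrt{KMT}$ is necessary even without privacy (Auer et al., 2002).

*2. High-dimensional bandits.* The $s$-sparse linear functions on $\mathbb R^d$, composed with a fixed monotone link into $[0,1]$, have $V=O(s\log(ed/s))$. The leading term is then $s^{3/2}\sqrt{KMT}$ up to logarithms. No eigenvalue, margin or norm condition is needed.

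*3. Classes with no private learner.* Thresholds and halfspaces over $\mathbb R^d$ are covered, as are ReLU networks of fixed architecture with unbounded weights and clipped output.

*4. What is not achieved.* The leading term has $V^{3/2}$ where non-private algorithms have $V^{1/2}$. The exponents in the additive term are large, and we do not claim they are tight. For linear classes, the specialized algorithms in Table 1 have smaller additive terms and need no oracle.

## 6 Lower Bound

An algorithm is $(\epsilon,\delta)$-*reward-DP* if changing one user's reward vector leaves the law of the *entire* action sequence $\approx_{\epsilon,\delta}$. Algorithm 3 relies on each user's own action being hidden, and this reliance cannot be removed.

**Theorem 4** (Lower bound: public actions). *Let $n\epsilon\ge256$, $\delta\le1/(12n)$ and $d\ge1+\sqrt{n\epsilon}$. Every $(\epsilon,\delta)$-reward-DP algorithm has $\mathrm{Reg}\ge\frac1{50}\sqrt{n/\epsilon}$ on some two-armed linear instance in $\mathbb R^d$ with at most two nonzero coefficients.*

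**Discussions.** The instances have unit-norm features, no noise, and a gap of $1/2$ between the arms. HiBPA is stated to be reward-DP with an additive privacy term. That bound therefore needs a diversity condition, such as the anti-concentration assumption of Chakraborty et al. (2024), in addition to its listed assumptions.

## 7 Conclusion

Jointly private contextual bandits reduce efficiently to non-private optimization over the same class, with $\sqrt T$ regret and an additive price for privacy. It remains open whether a least-squares oracle suffices, and whether the leading term can be lowered to $\sqrt{KVMT}$ oracle-efficiently.

# Appendix

## A Related Work

**Private bandits.** Shariff and Sheffet (2018) introduced JDP for linear contextual bandits. Chen et al. (2025) obtain an additive price for stochastic contexts, and Zhou (2026) treats adversarial contexts. For general classes, Attias et al. (2026) reduce the problem to a *private* regression oracle, which they instantiate for finite classes. Amplification by hiding the chosen arm is studied for multi-armed bandits in arXiv:2612.44592. Inverse-gap weighting is due to Abe and Long (1999). The induction in Appendix G follows Simchi-Levi and Xu (2022).

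**Oracle-efficient privacy.** Neel et al. (2019) perturb the objective on a small known set of points that distinguishes all hypotheses. Block et al. (2024) use Gaussian perturbations on public unlabeled data. We perturb on the private points themselves, so the perturbation also has to be protected.

**Private prediction.** The model is due to Dwork and Feldman (2018), and voting among teachers to Papernot et al. (2017) and Bassily et al. (2018). The closest work to Section 3 is Nandi and Bassily (2020). Following Beimel et al. (2015), they relabel the sample by one hypothesis before training teachers. They choose it by the exponential mechanism over all labelings of the sample, of which there can be $m^{\Theta(V)}$. Algorithm 1 replaces that enumeration by polylogarithmically many oracle calls. Naor et al. (2023) also protect the queries.

**Other borrowed tools.** The stability test is a form of propose-test-release (Dwork and Lei, 2009). The stages resemble the convex localization of Feldman et al. (2020). Lemma 2 is a version of target charging (Cohen and Lyu, 2023). The noisy stopping rule follows the idea of Kaplan et al. (2023).

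## B Proof of Lemma 1

**Step 1: a separating family of short vectors.** For $\lambda>0$ and $v\in\mathcal V$, let $q_v(u)\propto e^{-\lambda\|u-v\|^2}$ on $\mathcal V$, and put
$$\xi_v^\lambda=\sum_uq_v(u)(v-u).$$
The normalizer of $q_v$ is at least 1. So $\lambda\sum_uq_v(u)\|u-v\|^2$ is at most the entropy of $q_v$, which is at most $L$. Jensen's inequality gives $\|\xi_v^\lambda\|\le\sqrt{L/\lambda}$.

For 0/1 vectors, $\langle v-u,v-w\rangle\ge0$ holds coordinate by coordinate. Squared distance is the Hamming metric, so $q_w\ge e^{-2\lambda\|v-w\|^2}q_v$. Therefore
$$\begin{aligned}\langle\xi_v^\lambda-\xi_w^\lambda,v-w\rangle&=\sum_u\big[q_v(u)\langle v-u,v-w\rangle+q_w(u)\langle w-u,w-v\rangle\big]\\&\ge\sum_u\min\{q_v(u),q_w(u)\}\,\|v-w\|^2\\&\ge e^{-2\lambda\|v-w\|^2}\|v-w\|^2 .\end{aligned}$$

Let $\xi_v=\sum_\lambda\sqrt\lambda\,\xi_v^\lambda$, summed over $\lambda=2^{-1},\dots,2^{-R}$. For $v\ne w$, one of these $\lambda$ satisfies $\frac14<\lambda\|v-w\|^2\le\frac12$, and the others contribute nonnegatively. Hence
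$$\|\xi_v\|\le R\sqrt L,\qquad\langle\xi_v-\xi_w,v-w\rangle\ge\frac{\|v-w\|}{2e}.\tag{1}$$

**Step 2: surface area.** Let $C_v$ be the polyhedron on which $v$ is a maximizer. The full-dimensional $C_v$ tile $\mathbb R^p$. For two of them, let $S_{vw}$ be the $(p-1)$-dimensional integral of the standard Gaussian density over $C_v\cap C_w$. On this face the outward normal of $C_v$ is $(w-v)/\|w-v\|$.

Apply the divergence theorem on each cell to $\xi_v$ times the Gaussian density, and sum:
$$\mathbb E\langle g,\xi_{v(g)}\rangle=\sum_{\{v,w\}}S_{vw}\frac{\langle\xi_v-\xi_w,v-w\rangle}{\|v-w\|}.$$
The left side is at most $\mathbb E\max_v\langle g,\xi_v\rangle\le R\sqrt L\cdot\sqrt{2L}$. By (1),
$$\sum_{\{v,w\}}S_{vw}\le2\sqrt2\,eRL\qquad\text{for every }b.$$

**Step 3: noise sensitivity.** We use the following inequality of Ledoux (1994). If $X,X'$ are standard Gaussian vectors with correlation $\cos\theta$, and a polyhedron $C$ has Gaussian surface area $S$, then
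$$\mathbb P[X\in C,\ X'\notin C]\le\theta S/\sqrt{2\pi}.$$
Take $X,X'=(g\pm\eta g')/\sqrt{1+\eta^2}$, and divide $b$ by $\sqrt{1+\eta^2}$. Then $\theta=2\arctan\eta\le2\eta$. Summing over cells counts each face twice. The probability in the lemma is thus at most
$$\frac{4\eta}{\sqrt{2\pi}}\cdot2\sqrt2\,eRL\le13\eta RL.\qquad\square$$

## C Auxiliary Results

**Lemma 2.** *Let $P$ and $P'$ generate a bounded number of coins adaptively, using auxiliary randomness with the same law. Given that randomness and the earlier coins, let $\theta_t$ be the log-odds of coin $t$ under $P'$ minus its log-odds under $P$. For $\epsilon\le1$, with $P$-probability at least $1-e^{-R}$,*
$$\max_t|\theta_t|\le\frac\epsilon{10R}\ \text{ and }\sum_{t\text{ fired}}\theta_t^2\le\frac{\epsilon^2}{20R}\quad\Longrightarrow\quad\frac{dP}{dP'}\le e^\epsilon .$$

*Proof.* Put $\lambda=2R/\epsilon\ge1$. Consider a coin with $|\lambda\theta|\le1/5$, firing probability $\phi$ under $P$, and firing indicator $I$. Its log-likelihood ratio is
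$$X=\log(1+\phi(e^\theta-1))-\theta I.$$
Let $s=5\lambda^2\theta^2\le|\lambda\theta|$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\lambda X-sI}\le\exp\big(\phi[\lambda(e^\theta-1)+e^{-\lambda\theta-s}-1]\big)\le\exp\big(\phi[\lambda\theta^2-s+4\lambda^2\theta^2]\big)\le1.$$
So the product of $e^{\lambda X-sI}$ over such coins is a supermartingale. By Markov's inequality it ends below $e^R$ with probability at least $1-e^{-R}$. Under the premise, every coin is included in the product, and
$$\sum_tX_t\le\frac R\lambda+\frac{5\lambda\epsilon^2}{20R}=\epsilon.\qquad\square$$

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be independent. Let $\mathcal G$ be a class of $[0,1]$-valued functions with at most $e^{L'}$ restrictions to any $2m$ points. With probability at least $1-e^{-R}$, every $g\in\mathcal G$ satisfies*
$$\sum_i\mathbb Eg(Z_i)\le2\sum_ig(Z_i)+3(L'+R).$$

*Proof.* Write $g_i=g(Z_i)$ and $g_i'=g(Z_i')$, where the $Z_i'$ are independent copies. Note that
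$$\tfrac13(g_i'-2g_i)=\tfrac12(g_i'-g_i)-\tfrac16(g_i'+g_i).$$
Apply Jensen's inequality and swap each pair $Z_i,Z_i'$ at random. This gives
$$\mathbb E\sup_ge^{\frac13\sum_i(\mathbb Eg_i-2g_i)}\le\mathbb E\sum_g\prod_i\cosh\Big(\frac{g_i'-g_i}2\Big)e^{-(g_i+g_i')/6}\le e^{L'},$$
where the sum runs over restrictions to the double sample. The last step uses $\cosh y\le e^{y^2/2}$ and $(g_i'-g_i)^2\le g_i+g_i'$. Markov's inequality finishes the proof. $\square$

**Lemma 4.** *In the bandit setting, fix at most $n$ points $z_u$ and projections $\Pi_u$ onto closed subintervals of $[0,1]$. Let $r_u\in[0,1]$ be independent with means $f^*(z_u)$. With probability at least $1-e^{-R}$, every $h\in\mathcal H$ that minimizes $\sum_u(\Pi_uh(z_u)-r_u)^2$ up to an additive $\Lambda'$ satisfies*
$$\sum_u\big(\Pi_uh(z_u)-\Pi_uf^*(z_u)\big)^2\le2(\Lambda'+2+L+R).$$

*Proof.* Suppress $z_u$ and let $d_u=\Pi_uh-\Pi_uf^*$. Projection gives $d_u(\Pi_uf^*-f^*)\ge0$, so
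$$(\Pi_uh-r_u)^2-(\Pi_uf^*-r_u)^2\ge d_u^2-2d_u(r_u-f^*).$$
The left sides sum to at most $\Lambda'+2$, because rounding $f^*$ into $\mathcal H$ costs at most $2/n$ per term.

Hoeffding's lemma gives $\mathbb Ee^{2d_u(r_u-f^*)}\le e^{d_u^2/2}$. By a union bound over restrictions, with the stated probability every $h$ satisfies
$$\sum_u2d_u(r_u-f^*)\le\tfrac12\sum_ud_u^2+L+R.$$
Combining the two bounds proves the lemma. $\square$

The choice of $R$ ensures $10R^3Ne^{-R}\le\beta$ and $2^{R-1}\ge2N$. This covers all union bounds in Appendices D and E.

## D Proof of Proposition 1

**Part (a).** Let the datasets differ in record $u$, and use primes for the second one. A *transcript* consists of all Gaussian matrices, the assignment to shares and all test outcomes. Control flow depends only on the transcript, so a transcript determines an execution on each dataset. Let $P$ and $P'$ be the two laws of the transcript.

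In a given try, let $h$ and $h'$ be the oracle's minimizers in the two executions. Let $d$ be the number of points of the first dataset on which they disagree. Call a transcript *good* if all of the following hold.

1. Every Gaussian entry in row $u$ has absolute value at most $\sqrt{2R}$.
2. No test errs in the first execution.
3. In every try, some probe satisfies $|g_t[h]-g_t[h']|\ge\sqrt d/2$.
4. The implication of Lemma 2 holds.

For item 3, the probes of a try are independent of its pair $(h,h')$. Each difference is $\mathcal N(0,2d)$, so its absolute value is below $\sqrt d/2$ with probability at most $1/e$. Item 3 thus fails in a given try with probability at most $e^{-R}$. A union bound over all four items gives $P(\text{good})\ge1-\beta$.

Fix a good transcript. We claim that after each completed stage $j$,
$$\#\{i\ne u:h_j(z_i)\ne h_j'(z_i)\}\le D_j.\tag{2}$$
For $j=0$ this holds because $D_0\ge m$. Assume it for $j-1$, and consider a try in stage $j$.

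*Sensitivity.* Fix a hypothesis and one of the matrices $c$ or $c\pm\eta\sigma_jg_t$. Its cost differs between the executions through three terms:

- the loss of record $u$, by at most $1$;
- the penalty, by at most $(D_{j-1}+1)/D_{j-1}\le2$;
- the noise in row $u$, by at most $4\sigma_j\sqrt{2R}\le1$.

The total difference is at most 4. The same then holds for each value of $\Phi$, so $|W-W'|\le16$.

*Certificate.* The same bound gives
$$c[h']\le c'[h']+4\le c'[h]+4\le c[h]+8,$$
where $c'[\cdot]$ is evaluated on the second dataset. Use $h$ as a candidate in one of $\Phi(c\pm\eta\sigma_jg_t)$ and $h'$ in the other, in whichever order is cheaper. For the probe in item 3, this yields
$$W\ge\eta\sigma_j|g_t[h]-g_t[h']|-8\ge\eta\sigma_j\sqrt d/2-8.$$
If the try is accepted, then $W<3\Delta$ by item 2. Since $\Delta\ge8$, we get $d\le(8\Delta/(\eta\sigma_j))^2=D_j$. This proves (2).

*Same answers.* If training aborts, both executions answer only $\bot$. Otherwise, by (2), at most $D+1$ teachers receive different inputs, and all other teachers coincide. So the vote statistics differ by at most $D+1$.

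When a label is returned, item 2 gives $o<k/3$. That label then has more than $2k/3-(D+1)>k/2$ votes in the second execution. The two executions therefore return identical answers.

*Likelihood ratio.* We bound $\theta_t$ for each kind of test.

- Stability tests have $|\theta_t|\le16R/\Delta=\epsilon/(10R^2)$, and at most $R^2$ of them fire.
- Vote tests have $|\theta_t|\le18RD/k\le\epsilon/(20R\sqrt U)$, since $k^2\ge(360R^2D/\epsilon)^2U$. By item 2 they are run only while $C<3U$, so at most $4U$ of them fire.
- Stopping tests have $\theta_t=0$.

Thus $\sum_{t\text{ fired}}\theta_t^2\le\epsilon^2/(50R^2)$, and item 4 gives $dP/dP'\le e^\epsilon$ on good transcripts. So every set $E$ of answer lists satisfies $P(E)\le e^\epsilon P'(E)+\beta$. Exchanging the datasets gives the reverse inequality.

**Part (b).** Fix the training outcome. Draw the result of step 3 of Algorithm 2 in advance for every query, using the same result at the unchanged positions. The answers at those positions are now the same function of the stopping time in both executions.

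The counts $C$ differ by at most $b$. With $\epsilon'=b\epsilon/\rho$, the stopping tests have
$$|\theta_t|\le Rb/U\le\epsilon'/(10R),$$
because $U\ge10R^2\rho/\epsilon$. At most one of them fires. Lemma 2 with $\epsilon'$ completes the proof. $\square$

## E Proof of Theorem 1 and Corollary 1

**No abort.** Encode $h$ by the 0/1 matrix $(\mathbf 1\{h(z_i)=y\})_{i,y}$. There are at most $e^L$ encodings, with Hamming diameter at most $2m\le2^{R-1}$. Condition on everything before a try.

Apply Lemma 1 after changing signs and dividing by $\sigma_j$. With probability at least $1-13\eta R^2L=3/4$, for every $t\le R$ the two matrices $c\pm\eta\sigma_jg_t$ have a common minimizer. Such a minimizer also minimizes their average $c$, so $W=0$.

A try is therefore rejected with probability at most $1/4+e^{-R}\le1/e$. A stage aborts with probability at most $e^{-R}$.

**Excess loss.** Let $d(h)$ count the points on which $h$ and $h_{j-1}$ disagree. In each try, except with probability $e^{-R}$, a Gaussian union bound gives
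$$g[h_{j-1}]-g[h]\le2\sqrt{d(h)(L+R)}\qquad\text{for all }h.$$
Since $c[h_j]\le c[h_{j-1}]$,
$$Q(h_j)-Q(h_{j-1})\le\max_{d\ge0}\Big(2\sigma_j\sqrt{d(L+R)}-\frac d{D_{j-1}}\Big)=\sigma_j^2D_{j-1}(L+R)=2A^2(L+R).$$
Summing over the $R$ stages gives $\Lambda$.

**The set $B$.** If $k>m$, then $\mu(B)\le m\le U/\rho$ trivially. Otherwise fix a share $t$. Apply Lemma 3 to the independent points, paired with their share indices, and to the functions
$$\mathbf 1\{\text{share}=t\}\,\mathbf 1\{h(z)\ne h'(z)\},\qquad h,h'\in\mathcal H,$$
with $L'=2L$. Teacher $t$ agrees with $\hat h$ on its whole share, so it disagrees with $\hat h$ on a set of $\mu$-measure at most $6k(L+R)$.

A union bound over shares and Markov's inequality give $\mu(B)\le54k(L+R)=U/\rho$.

**Answers.** Suppose no test errs while answering. A query outside $B$ has most common value $\hat h(z)$ and $o\le k/9$, so its vote test does not fire. Hence $C\le U$ throughout, and the predictor never stops. $\square$

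**Corollary 1.** Use the 0/1 loss, $L=V\log(2m+1)$, $\rho=4$ and $\beta=\min(\delta,1/m)$. The expected number of queries in $B$ is $\mu(B)\le U/4$. By a Chernoff bound, the actual number exceeds $U$ with probability at most $e^{-R}$.

Uniform convergence for VC classes bounds the expected error of $\hat h$ by $\mathrm{opt}+O(\sqrt{V/m})+\Lambda/m$. Queries in $B$ and the failure events add $O(U/m)$. Privacy is Proposition 1. $\square$

## F Proof of Theorem 2

Let the tables differ at user $u$ in epoch $j$. We reveal the answers and actions of all other users in the order below, and apply basic adaptive composition. Every query list is fixed by the table. Play before epoch $j$ has the same law under both tables.

**Serving epoch $j$.** If $j>1$, user $u$ makes $K$ queries to the current pilot and $K$ to the current refiner. Reveal the pilot's other answers, then the refiner's. By Proposition 1(b), these cost $(\epsilon/640,\beta)$ and $(\epsilon/160,\beta)$. The other users' actions are post-processing.

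**If $u$ is in the first half.** Condition on everything revealed and on the other users' pilot records. Given $p_u$, the action $a_u$ is independent of all this, because it affects no other action within the epoch. So the probability that $u$ contributes a non-blank record is at most
$$\max_{p}\sum_a\min(p(a),\zeta)+K\zeta\le2K\zeta=\epsilon/8=:q.$$

Let $P_0$ be the law of the new pilot's answers when both records of $u$ are blank. Applying Proposition 1(a) twice, any other pair of records gives a law $\approx_{1,3\beta}P_0$. The conditional laws $P,P'$ under the two tables therefore satisfy
$$P(E)\le(1+2q)P_0(E)+3\beta,\qquad P'(E)\ge(1-q)P_0(E),$$
and symmetrically. Since $(1+2q)/(1-q)\le e^{4q}$, this step costs $(\epsilon/2,3\beta)$.

**If $u$ is in the second half.** Its $K$ queries to the new pilot cost $(\epsilon/640,\beta)$. Given the pilot's other answers, the refiner's datasets differ in at most the two records of $u$. This costs $(\epsilon/4,3\beta)$ for any values of those records, and hence for any mixture of values.

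Everything later is post-processing that uses only other users' data. In both cases the total is at most $(\epsilon,6\beta)$, and $6\beta\le\delta$. $\square$

## G Proof of Theorem 3

Let $\bar h$ and $\tilde h$ be the hypotheses $\hat h$ of the pilot and the refiner trained after epoch $j$. Define, pointwise,
$$\hat f_{j+1}=\Pi_{\bar h}(\tilde h),\qquad p_{j+1}(\cdot\mid x)=\mathrm{IGW}_{\alpha_{j+1}}\big(\hat f_{j+1}(x,\cdot)\big).$$
Let $B_{j+1}$ be the set of contexts $x$ for which some $(x,a)$ lies in the set $B$ of either predictor. Put $\hat f_1=0$ and $B_1=\emptyset$, and let $p_1$ be uniform.

Each epoch involves $O(1)$ failure events of probability at most $\beta\le n^{-2}$. Together they add $O(1)$ to the regret, and we work outside them.

**Step 1: the predictors answer correctly outside $B_{j+1}$.** Let $\bar\nu$ be $\nu$ times counting measure on the arms. Apply Theorem 1 with the second record of each user as the independent subset.

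For the pilot, $\mu\ge m_j\zeta\bar\nu$. For the refiner, $\mu=m_j\bar\nu/K$. In both cases $\mu\ge20m_j\bar\nu/\rho$, so $\bar\nu(B)\le U/(20m_j)$.

Each predictor is queried by at most $5m_j$ users. These users fill whole rounds, and their contexts are independent of its training. So the expected number of queries in $B$ is at most $U/4$. Each user contributes at most $K$ of them. By a Chernoff bound, their number is at most $U/2+KR\le U$, except with probability $e^{-R}$.

By Theorem 1, every query outside $B$ is answered correctly. In particular, a user of epoch $j+1$ with $x_u\notin B_{j+1}$ plays according to $p_{j+1}$. Moreover,
$$\nu(B_j)+\nu(B_{j+1})\le(U_1+U_2)/m_j.\tag{3}$$

**Step 2: squared errors.** Condition on the predictors serving epoch $j$. For each user, define an *ideal* action and an ideal indicator of keeping the first pilot record. These use the same random numbers as the real ones, with $p_j(\cdot\mid x_u)$ in place of $p_u$. The ideal triples of context, action and indicator are independent across users. They equal the real triples whenever $x_u\notin B_j$.

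Given the real triples of the first half, the observed rewards are independent with means $f^*$. Apply Lemma 4 to the kept records, with identity projections and $\Lambda'=\Lambda_1$. Discard the terms with $x_u\in B_j$, and apply Lemma 3 to the ideal triples. Since $4\Lambda_1+8+7(L+R)\le H$,
$$\mathbb E_{x\sim\nu}\Big[\mathbf 1\{x\notin B_j\}\sum_a\min\{p_j(a\mid x),\zeta\}\,(\bar h-f^*)^2(x,a)\Big]\le\frac H{m_j}.\tag{4}$$

Next condition also on the first half and on the trained pilot. The pilot's answers do not depend on second-half rewards. The refiner's excess square loss is at most $4\tau\Lambda_2=1$. Repeat the argument with the projections $\Pi_{y_u}$, also discarding contexts $x$ for which some $(x,a)$ lies in the pilot's set $B$. This gives
$$\mathbb E_{x\sim\nu}\Big[\mathbf 1\{x\notin B_j\cup B_{j+1}\}\sum_ap_j(a\mid x)\,(\hat f_{j+1}-\Pi_{\bar h}f^*)^2(x,a)\Big]\le\frac H{m_j}.\tag{5}$$

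**Step 3: the error of any policy.** For a randomized policy $\pi$, let
$$\mathrm{err}(\pi)=\mathbb E_\nu\sum_a\pi(a\mid x)\,|\hat f_{j+1}-f^*|(x,a),\qquad\Gamma_j(\pi)=\mathbb E_\nu\sum_a\frac{\pi(a\mid x)}{p_j(a\mid x)}.$$
Pointwise,
$$|\hat f_{j+1}-f^*|\le|\hat f_{j+1}-\Pi_{\bar h}f^*|+(|\bar h-f^*|-\tau)_+ .$$
Bound the last term by $|\bar h-f^*|$ where $p_j\le\zeta$, and by $(\bar h-f^*)^2/\tau$ elsewhere. Cauchy–Schwarz and (3)–(5) then give
$$\mathrm{err}(\pi)\le2\sqrt{\Gamma_j(\pi)H/m_j}+Z/m_j.\tag{6}$$

**Step 4: induction over epochs.** Let
$$\mathrm{gap}(\pi)=\mathbb E_\nu\Big[\max_af^*(x,a)-\sum_a\pi(a\mid x)f^*(x,a)\Big],$$
and define $\mathrm{gap}_j$ in the same way with $\hat f_j$. The definition of IGW gives
$$\Gamma_j(\pi)\le K\big(1+\mathrm{gap}_j(\pi)/\alpha_j\big),\qquad\mathrm{gap}_j(p_j)\le\alpha_j .$$

We claim that $\mathrm{gap}_j(\pi)\le2\,\mathrm{gap}(\pi)+\alpha_j$ for all $\pi$. This is trivial for $j=1$. If it holds for $j$, then $\Gamma_j(\pi)\le2K(\alpha_j+\mathrm{gap}(\pi))/\alpha_j$. Using (6), the AM–GM inequality and $\alpha_{j+1}\le\alpha_j\le2\alpha_{j+1}$,
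$$\mathrm{err}(\pi)\le\frac{\alpha_j+\mathrm{gap}(\pi)}8+\frac{16KH}{m_j\alpha_j}+\frac Z{m_j}\le\frac{\mathrm{gap}(\pi)}8+\frac{\alpha_{j+1}}2 .$$

Let $\hat\pi$ and $\pi^*$ be greedy for $\hat f_{j+1}$ and $f^*$, respectively. Then
$$\mathrm{gap}_{j+1}(\pi)\le\mathrm{gap}(\pi)-\mathrm{gap}(\hat\pi)+\mathrm{err}(\pi)+\mathrm{err}(\hat\pi)\le\tfrac98\mathrm{gap}(\pi)+\alpha_{j+1},$$
which proves the claim for $j+1$.

In the other direction, $\mathrm{gap}(\pi)\le\mathrm{gap}_{j+1}(\pi)+\mathrm{err}(\pi)+\mathrm{err}(\pi^*)$. Taking $\pi=p_{j+1}$ gives $\mathrm{gap}(p_{j+1})\le3\alpha_{j+1}$.

**Step 5: summation.** Epoch 1 costs at most $2M$. Epoch $j+1$ costs at most
$$4m_j\big(3\alpha_{j+1}+\nu(B_{j+1})\big)=O\big(\sqrt{KHm_j}+Z\big)$$
in expectation. Hence
$$\mathrm{Reg}\le2M+O\big(\sqrt{KHn}+Z\log n\big).$$
Here $H=\tilde O(V^3)$ and $Z=\tilde O(KV^6/\epsilon^3+K^2V^6/\epsilon^6)$.

There are $O(\log n)$ predictors, each making $O(R^3+k)=\tilde O(KV^5/\epsilon^6)$ oracle calls. Each call has a cost table with at most $n(n+1)$ entries, and each query evaluates $k$ teachers. $\square$

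## H Proof of Theorem 4

**1. The instances.** Let $J=\lfloor\sqrt{n\epsilon}\rfloor$, and let $e_0,\dots,e_J$ be coordinate vectors. Each user has a uniform type $j\in[J]$. Arm 1 has feature $e_0$ and arm 2 has feature $e_j$. Rewards are noiseless, with parameter $\theta^0=e_0/2$ or $\theta^j=e_0/2+e_j$.

Let $n_j$ count the users of type $j$, and let $N_j$ count those among them who receive arm 2. The regret under $\theta^0$ is $\frac12\sum_j\mathbb E_0N_j$. If this exceeds $J/(8\epsilon)\ge\frac1{16}\sqrt{n/\epsilon}$, we are done.

Otherwise some $j$ has $\mathbb E_0N_j\le1/(4\epsilon)$. Note that $n/J\ge\sqrt{n/\epsilon}\ge16/\epsilon$. By the inequalities of Markov and Chebyshev, the event
$$E=\{N_j\le1/\epsilon,\ n_j\ge n/(2J)\}$$
has $\mathbb P_0(E)\ge1/2$.

**2. Change of measure.** Fix the types. Let $P^t$ be the law of the action sequence $\mathbf a$ when the first $t$ users have rewards from $\theta^j$ and the rest from $\theta^0$.

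The probability of a given sequence depends only on the rewards it reveals. So $P^{t-1}(\mathbf a)=P^t(\mathbf a)$ unless user $t$ has type $j$ and $a_t=2$. By reward-DP, the quantities
$$\delta_t(\mathbf a)=\big(P^{t-1}(\mathbf a)-e^\epsilon P^t(\mathbf a)\big)_+$$
sum over $\mathbf a$ to at most $\delta$. Iterating over $t$,
$$P^0(\mathbf a)\le e^{\epsilon N_j(\mathbf a)}\Big(P^n(\mathbf a)+\sum_t\delta_t(\mathbf a)\Big).$$
Sum over $E$ and average over the types. This gives $\frac12\le e(\mathbb P_j(E)+n\delta)$, so $\mathbb P_j(E)\ge1/10$.

**3. Conclusion.** On $E$, the regret under $\theta^j$ is at least
$$\frac12\Big(\frac n{2J}-\frac1\epsilon\Big)\ge\frac7{32}\sqrt{n/\epsilon}.$$
Its expectation is therefore at least $\frac1{50}\sqrt{n/\epsilon}$. $\square$
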